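# What Sample Paths Can Certify: An Exact Information-Relaxation Limit for Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for a multistage stochastic program bounds a policy's optimality gap using recorded sample paths. The band certificate of Fang, Park, and Hanasusanto assumes a predictively sufficient history summary and Hölder conditional means for a fixed family of responses. We determine how far any certificate can go under these assumptions. Suppose that costs and decisions are bounded, the summaries are conditionally nonatomic, and the declared Hölder constant has some slack. Then the best certifiable lower bound on the optimum is itself an information-relaxation bound, obtained by optimally reweighting the centered responses. No valid procedure improves on it, whatever its sample size, stopping rule, or training method, and one procedure attains it in the limit. Its distance from the optimum is therefore the exact threshold for certificate-guided stopping. As consequences, the continuation-error term of Fang et al. is necessary with its constant 2, and $k$ optimally chosen responses leave a worst-case gap of order $Tk^{-2/p}$ in a class of convex $T$-stage programs with $p$ state variables. Finally, for Lipschitz programs driven by $d$-dimensional Markov chains with $\tau$-Hölder kernels in Wasserstein distance, the best excess width from $N$ paths is $N^{-\min\{\tau/(2\tau+d),\,\tau^T/d\}}$ up to logarithms, at each fixed $T\ge2$.

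## 1 Introduction

A feasible policy for a multistage stochastic program (MSP) is easy to evaluate on held-out sample paths. Showing that no other policy is much better is harder, because a competitor might exploit a dependence that the data have not revealed. Any lower bound on the optimum must rely on assumptions that limit such dependence.

Fang et al. (2026) assume that a known history summary predicts the next observation, and that certain conditional means vary smoothly with this summary. The means are those of the *responses*, each a current cost plus a fitted continuation value. Their certificate compares the policy with a penalized perfect-information problem. Apart from evaluation and numerical errors, their bound on its excess over the true gap has two terms. One is a calibration error of order $(\log N/N)^{\tau/(2\tau+d)}$. The other is twice the summed continuation error, which does not shrink with the sample size $N$.

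Their lower bound concerns uniformly valid centering rules, and they do not claim that their stopping criterion is eventually met. A different certificate might therefore remove the second term and verify any tolerance from enough data.

We show that this is impossible in general and identify exactly what can be verified. Fine details of a continuous summary can carry information about the future that no finite sample detects. The smoothness assumption prevents this hidden information from moving the conditional means of the responses. We prove that it prevents nothing else. A valid certificate must therefore compete with every informed decision-maker whose information preserves those means. By duality, the best such decision-maker defines an information-relaxation bound.

A newsvendor problem illustrates the result. Its optimal cost is $1/2$. With any nonconstant affine continuation function, the benchmark of Fang et al. is $0$. Under the same assumptions, the largest benchmark that any method can certify is

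$$\frac{1+\sqrt2-\log(1+\sqrt2)}{4}\approx0.383 .$$

**Contributions.**

1. We identify the best certifiable benchmark at every distribution with conditionally nonatomic summaries and slack in the Hölder bound. The lower bound covers sequential procedures that also train the policy, and a single procedure matches it asymptotically (Theorems 1 and 2).
2. We quantify the remaining gap. The continuation-error constant 2 is optimal among all certificates. For a class of convex programs, the worst-case gap left by the best $k$ responses has order $Tk^{-2/p}$ (Proposition 2 and Theorem 3).
3. Under the stronger assumption of Wasserstein–Hölder Markov kernels, we find the optimal sample-size exponent for Lipschitz programs. It equals the calibration exponent when $\tau=1$, but decays geometrically with the horizon when $\tau<1$ (Theorem 4).

## 2 Related Work

**Limits of certification.** The closest result is due to Wu and Rus (2026). For constrained stopping problems with no distributional assumptions, they show that the best certifiable benchmark grants full foresight from the first nonatomic history onward. They also attain this benchmark asymptotically. Their proof resamples from a large random table, following Barber (2020) and Müller et al. (2025), and ours starts from the same idea.

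A table that reveals the whole future generally violates a Hölder assumption, so their theorem does not apply to the certificate of Fang et al. We replace the table by a conditionally sampled tree, in the sense of Shapiro (2003), whose nodes carry partial information and whose law obeys the assumptions. The resulting benchmark ranges from perfect information to the true optimum, depending on which means are assumed smooth. Unlike Wu and Rus, we do not treat atomic histories or expectation constraints.

**Information relaxation and duality.** Penalized perfect-information bounds for control are due to Rogers (2007) and Brown et al. (2010). Desai et al. (2012) optimize penalties over a linear span, and Brown and Smith (2014) use gradient penalties for convex problems. Our duality step is a minimax argument of the kind used for American options by Hobson and Neuberger (2017) and Aksamit et al. (2019), where hedges that depend on the exercise decision correspond to enlarged filtrations. Our contribution is statistical: the optimized bound limits every valid procedure, including those that use no relaxation.

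**Rates for Markov data.** Backhoff et al. (2022) obtain adapted Wasserstein rates for Lipschitz kernels. Fang et al. obtain the exponent $\tau/(2\tau+d)$ for calibrating a fixed response. Theorem 4 concerns the whole excess width, with no continuation error left over. Its lower bound combines the moment-matching priors of Juditsky and Nemirovski (2002) with a chain that carries information to a coarser scale at each stage.

## 3 Problem Setup and Overview

A sample path $\xi=(\xi_1,\dots,\xi_{T+1})$ has Polish-valued coordinates and law $P$. Write $h_t=\xi_{1:t}$, and let $z_t=\varphi_t(h_t)$ take values in a known compact subset of $\mathbb R^d$. From $s_1=s_1^0(\xi_1)$, decisions and states satisfy

$$A_tx_t\le b_t(z_t)+B_ts_t,\qquad s_{t+1}=f_t(s_t,x_t,\xi_{t+1}).$$

Let $\mathcal X^{\rm PI}(\xi)$ be the set of feasible decision sequences. With the *query* $a_t=(s_t,x_t,h_t)$, the total cost is $C(x,\xi)=\sum_tc_t(a_t,\xi_{t+1})$. A policy $\pi$ chooses a feasible $x_t$ as a Borel function of $h_t$. Its expected cost is $J_P(\pi)$, and $V^\star(P)=\inf_\pi J_P(\pi)$.

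Throughout, the model maps are known and Borel, and $f_t,c_t$ are continuous in $(s,x)$. Along every history, each reachable state admits a feasible decision, feasible decisions lie in a fixed compact set $\mathcal U_t$, and stage costs are bounded.

**What is assumed about the distribution.** Fix families $\Psi_t$ of bounded Borel *test functions* of $\xi_{t+1}$, each totally bounded in the supremum norm. Fix $L_z>0$ and $\tau\in(0,1]$. The model class $\mathcal M$ consists of the laws for which there are kernels $K_t$ with

$$P\{\xi_{t+1}\in\cdot\mid h_t\}=K_t(\cdot\mid z_t), \tag{1}$$

and whose conditional means $q_t(\psi,z)=\int\psi(w)K_t(dw\mid z)$ satisfy

$$|q_t(\psi,z)-q_t(\psi,z')|\le L_z\|z-z'\|^\tau,\qquad \psi\in\Psi_t,\quad z,z'\in\operatorname{supp}(z_t). \tag{2}$$

The setting of Fang et al. is the case

$$\Psi_t=\{H_t(a,\cdot):a\in\mathcal A_t\},\qquad H_t(a,w)=c_t(a,w)+v_{t+1}\big(f_t(s,x,w),(h,w)\big). \tag{3}$$

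Here $v$ is a fixed continuation approximation and $\mathcal A_t$ contains all feasible queries. Conditions (1) and (2) are their (A.1) and Assumption C.1(d). Their Assumption C.1(b)–(c), imposed for every $w$, gives total boundedness.

Call $P\in\mathcal M$ *regular* if (2) holds with some constant $L'<L_z$ and, for each $t\le T$, the conditional law of $z_t$ given $h_{t-1}$ is almost surely nonatomic. For $t=1$, this means that $z_1$ is nonatomic. Independent nonatomic observations with $z_t=\xi_t$ are always regular.

**Certificates.** A *procedure* reads independent sample paths and may randomize. At a stopping time $\nu\le\infty$, it reports a policy $\widehat\pi$ and a number $U$, both measurably determined by the paths read and its random seed. It is *valid* at level $\alpha\in(0,1)$ if

$$\mathbb P_P\{\nu<\infty,\ J_P(\widehat\pi)-V^\star(P)>U\}\le\alpha\qquad\text{for every }P\in\mathcal M. \tag{4}$$

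Fixed sample sizes and prescribed policies are special cases.

## 4 The Best Certifiable Benchmark

### 4.1 Reweighting the responses

A *weighted penalty* is a finite sum

$$M_\lambda(x,\xi)=\sum_{t,j}\lambda_{tj}(a_t)\big[q_t(\psi_{tj},z_t)-\psi_{tj}(\xi_{t+1})\big],\qquad\psi_{tj}\in\Psi_t,$$

whose weights are bounded, Borel, and continuous in $(s,x)$. Define

$$L_\lambda(P)=\mathbb E\min_{x\in\mathcal X^{\rm PI}(\xi)}\{C+M_\lambda\},\qquad V^\sharp(P)=\sup_\lambda L_\lambda(P),\qquad\Delta(P)=V^\star(P)-V^\sharp(P).$$

The supremum ranges over both the weights and the tests. The penalty of Fang et al. charges each query its own centered response, and we write $L_v$ for the resulting exactly centered benchmark. A weighted penalty may instead charge a query any linear combination of the centered responses of other queries.

The benchmark also has a primal form. A *plan* is a joint law of $(x,\xi)$ with $\xi\sim P$ and $x\in\mathcal X^{\rm PI}(\xi)$ almost surely. It may use future observations. Call it *mean-preserving* if

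$$\mathbb E[\psi(\xi_{t+1})\mid h_t,x_{1:t}]=q_t(\psi,z_t),\qquad t\le T,\quad\psi\in\Psi_t. \tag{5}$$

**Proposition 1 (Primal form).** *For every $P\in\mathcal M$, $V^\sharp(P)$ is the minimum expected cost of a mean-preserving plan, and $V^\sharp\le V^\star$. In case (3), $L_v\le V^\sharp$. If the integrals of $\Psi_t$ determine a probability measure for every $t$, then $\Delta(P)=0$.*

### 4.2 No certificate can do better

**Theorem 1 (Limit of certification).** *For every valid procedure and every regular $P$,*

$$\mathbb P_P\{\nu<\infty,\ U<J_P(\widehat\pi)-V^\sharp(P)\}\le\alpha .$$

A confidence bound on the optimality gap is thus automatically a confidence bound, at the same level, on the gap plus $\Delta(P)$. This holds at each regular distribution, even when its stages are independent and the policy is exactly optimal.

**Theorem 2 (Attainment).** *There is a sequence of reports $(\widehat\pi_k,U_k)$, each computed from finitely many paths, with the following properties under every $P\in\mathcal M$. With probability at least $1-\alpha$, $J_P(\widehat\pi_k)-V^\star(P)\le U_k$ for all $k$. Almost surely,*

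$$\liminf_{k\to\infty}U_k=\Delta(P).$$

*If the policy $\pi$ is prescribed, the same holds with limit inferior $J_P(\pi)-V^\sharp(P)$.*

Appendix A proves these results. Stopping at the first $k$ with $U_k\le\epsilon$ gives an exact threshold.

**Corollary 1 (When training can stop).** *Let $P$ be regular. If $\epsilon<\Delta(P)$, every valid procedure certifies tolerance $\epsilon$ with probability at most $\alpha$, even with unlimited data. If $\epsilon>\Delta(P)$, a valid procedure that does not know $P$ certifies it almost surely in finite time.*

**Scope.** The procedure in Theorem 2 enumerates policies and penalties, and we claim neither efficiency nor a rate for it. The alternatives used in Theorem 1 have finite support. Assuming bounded densities or stagewise independence changes the model class, so the theorem does not apply to the independent-binary construction of Fang et al.

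## 5 How Large Is the Uncertifiable Gap?

### 5.1 The continuation-error term is necessary

Let $V_t$ be the optimal cost-to-go. When $\|v_t-V_t\|_\infty\le\varepsilon_t$, Corollary D.1 of Fang et al. charges $2\sum_{t=2}^T\varepsilon_t$ for continuation error. No other certificate can lower this constant.

**Proposition 2 (Sharp constant).** *For $T\ge2$, $m\ge2$, and $\varepsilon_2,\dots,\varepsilon_T\ge0$, there are a linear MSP, a regular $P$, and functions $v_t$ with $\|v_t-V_t\|_\infty=\varepsilon_t$ such that the tests (3) give*

$$\Delta(P)=2\Big(1-\frac1m\Big)\sum_{t=2}^T\varepsilon_t .$$

Reweighting can nevertheless help on individual problems. Take $T=2$ and independent $\xi_t=z_t$ uniform on $[-1,1]$. An order $x_1\in[-1,1]$ leaves the imbalance $s_2=x_1-\xi_2$. The only cost is $x_2$, subject to $|s_2|\le x_2\le2$.

**Proposition 3 (Three distinct benchmarks).** *In this newsvendor problem, the tests (3) for any nonconstant affine $v_2(s)$ give*

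$$L_v=0,\qquad V^\sharp=\frac{1+\sqrt2-\log(1+\sqrt2)}4,\qquad V^\star=\frac12 .$$

The gap can also disappear. Consider the inventory model in Appendix E of Fang et al., with a positive holding or backlog rate. Its responses are a multiple of $(y-w)_+$, plus a function of the query alone and a function of $w$ alone. If the post-order inventory $y$ ranges over the demand interval, differentiating their means in $y$ recovers the demand distribution. Proposition 1 then gives $\Delta=0$ for every affine continuation function, however inaccurate.

### 5.2 The cost of state dimension

The calibration exponent does not depend on the number of state variables. For responses that separate into $k$ products (Fang et al., Appendix C.2.2), that number instead governs $\Delta$.

Let $\mathcal C_{T,p}$ be the following class of programs. The observations $\xi_t=z_t$ are independent and uniform on $[0,1]$, and $s_{t+1}=x_t\in[0,1]^p$. The costs $c_t(s,x,\xi_t)$ are convex in $(s,x)$ and known at decision time. For $t\ge2$, every $V_t(\cdot,\xi_t)$ is convex and 1-Lipschitz on $[0,1]^p$.

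**Theorem 3 (Best use of $k$ test functions).** *There are constants $c_p,c_p'>0$, depending only on $p$, such that for $T\ge2$ and $k\ge p+1$,*

$$c_p(T-1)k^{-2/p}\ \le\ \sup_{\mathcal C_{T,p}}\ \inf_{\Psi:\ \dim\operatorname{span}\Psi_t\le k\ \forall t}\ \Delta\ \le\ c_p'(T-1)k^{-2/p}.$$

*The lower bound uses piecewise-linear costs.*

The tests may be chosen with full knowledge of the program and its distribution. Even so, certifying a small tolerance $\epsilon$ can require smoothness assumptions on order $(T/\epsilon)^{p/2}$ linearly independent conditional means. Appendix B proves the results of this section.

## 6 How Fast Can the Full Gap Be Certified?

To remove $\Delta$ for all programs, one can assume smoothness of the whole kernel. Let $\mathcal W$ be the class of Markov chains $\xi_t=z_t\in[0,1]^d$ with

$$\mathsf W_1\big(K_t(\cdot\mid z),K_t(\cdot\mid z')\big)\le L_z\|z-z'\|^\tau,\qquad z,z'\in[0,1]^d, \tag{6}$$

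where $\mathsf W_1$ is the 1-Wasserstein distance. Fang et al. use this condition to verify their assumptions in the inventory model. Set

$$\gamma=\min\Big\{\frac{\tau}{2\tau+d},\ \frac{\tau^T}{d}\Big\}.$$

**Theorem 4 (Optimal exponent).** *Fix $T\ge2$, $d$, $\tau$, $L_z$, and $\alpha<1/2$, and require (4) only on $\mathcal W$. The following hold for all sufficiently large $N$, with positive constants independent of $N$.*

*(a) If $s_1^0,b_t,f_t,c_t$ are Lipschitz, every policy $\pi$ has a valid $N$-path certificate with*

$$\sup_{P\in\mathcal W}\mathbb E\big|U-[J_P(\pi)-V^\star(P)]\big|\le c'N^{-\gamma}(\log N)^{3/2}.$$

*(b) There are a fixed linear MSP of this kind and a fixed policy $\pi_0$ with the following property. For every valid $N$-path certificate of $\pi_0$, some $P\in\mathcal W$ makes $\pi_0$ optimal and yet*

$$\mathbb P_P\{U\ge cN^{-\gamma}(\log N)^{-2}\}\ge1/2 .$$

*This remains true if all transition densities are known to lie in $[1/2,3/2]$.*

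For $\tau=1$, the calibration exponent is attainable for the whole excess width. For $\tau<1$, it is attainable exactly when $\tau^{T-1}\ge d/(2\tau+d)$. With $d=1$, $\tau=1/2$, and twelve stages, the calibration exponent is $1/4$, whereas $\gamma=1/4096$. This is consistent with Fang et al., because (6) does not keep the constant in (2) bounded when the exact continuation values are used. Appendix C gives the proof.

## 7 Conclusion

Under the assumptions of Fang et al., information relaxation is asymptotically the best possible certification method at every regular distribution, once its penalty is optimally reweighted. The remaining gap is the value of information that preserves the assumed conditional means, and more data cannot reduce it. Smoothness of the whole Markov kernel removes this gap, but below Lipschitz smoothness the sample-size exponent deteriorates geometrically with the horizon. Efficient computation of near-optimal weights remains open.

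## Guide to the appendices

Appendix A proves the duality, the lower bound, and attainment. Appendix B computes the uncertifiable gaps of Section 5. Appendix C establishes the optimal exponent.

## A The Certifiable Benchmark: Proofs

We use the projected policies of Fang et al. Given proposals $u\in\mathcal U=\prod_t\mathcal U_t$, project each $u_t$ in turn onto the current feasible set. The resulting query $a_t$ depends only on $(u_{1:t},h_t)$. It is continuous in $u$, because polyhedral projection is jointly continuous in the proposal and the feasible state (their Proposition 1). Feasible sequences are left unchanged, so we also write $C(u,\xi)$ for the resulting cost.

### A.1 Proof of Proposition 1

Every weighted penalty has mean zero under a mean-preserving plan. Such a plan therefore costs at least $V^\sharp$. Policies are mean-preserving by (1), so $V^\sharp\le V^\star$.

**1. Apply minimax.** Choose a countable dense subset of each $\Psi_t$ and a countable algebra $\mathcal E_t$ generating the Borel sets of histories. Call a penalty *basic* if it has one term, with a test from that subset and weight $1_E(h)\phi(s,x)$. Here $E\in\mathcal E_t$, and $\phi$ is the sine or cosine of a rational linear form. Let $\Lambda$ be the real span of the basic penalties.

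Let $\Gamma$ be the set of laws of $(u,\xi)$ with $\xi\sim P$. It is convex and, by Prokhorov's theorem, weakly compact. Suppose $g$ is bounded, Borel in $\xi$, and continuous in $u$. The map $\xi\mapsto g(\cdot,\xi)$ takes values in the separable Banach space of continuous functions on $\mathcal U$, so it can be approximated in $L^1(P)$ by bounded continuous maps. Since the $\xi$-marginal is fixed, $G\mapsto\mathbb E_Gg$ is continuous on $\Gamma$. By measurable selection, its minimum is $\mathbb E\min_ug$.

For a bi-affine, separately continuous function on two convex sets, one of them compact, the minimum and supremum can be interchanged (Sion, 1958). Hence

$$\min_{G\in\Gamma}\sup_{\lambda\in\Lambda}\mathbb E_G[C+M_\lambda]=\sup_{\lambda\in\Lambda}L_\lambda\le V^\sharp. \tag{A.1}$$

Let $G$ attain the minimum. The value is finite and $\Lambda$ is a vector space, so every basic penalty has mean zero under $G$. Uniqueness of Fourier transforms, the monotone class theorem, and density give

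$$\mathbb E_G[\psi(\xi_{t+1})\mid a_t]=q_t(\psi,z_t),\qquad\psi\in\Psi_t. \tag{A.2}$$

**2. Pass from the current query to all past decisions.** Set $a_{T+1}=h_{T+1}$. Construct a Markov chain $(\tilde a_1,\dots,\tilde a_{T+1})$ in which each consecutive pair has the same law as under $G$.

Feasibility, the dynamics, the extension of the history, and each stage cost involve only a consecutive pair. The chain therefore defines a plan with $\tilde h_{T+1}\sim P$ and cost $\mathbb E_GC$. Conditioning on $(\tilde h_t,\tilde x_{1:t})$ is the same as conditioning on $\tilde a_{1:t}$, so the Markov property turns (A.2) into (5).

This mean-preserving plan costs at most $V^\sharp$, which proves the primal formula and equality in (A.1). Since $L_\lambda$ is 1-Lipschitz in the supremum norm of the penalty, we also obtain

$$V^\sharp(P)=\sup_{\lambda\in\Lambda_0}L_\lambda(P), \tag{A.3}$$

where $\Lambda_0$ is the rational span of the basic penalties. Its weights and tests form a countable list that does not depend on $P$.

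**3. Compare benchmarks.** Under a mean-preserving plan, separability shows that the conditional law of $\xi_{t+1}$ given $(h_t,x_{1:t})$ almost surely satisfies (5) for all $\psi\in\Psi_t$ simultaneously. In case (3), this includes $H_t(a_t,\cdot)$. The penalty of Fang et al. thus has mean zero, giving $L_v\le V^\sharp$.

If the tests determine a probability measure, this conditional law equals $K_t(\cdot\mid z_t)$. The plan is then reproduced by drawing each $x_t$ from its law given $(h_t,x_{1:t-1})$, using randomness independent of $\xi$. This randomized policy costs at least $V^\star$. □

### A.2 Proof of Theorem 1

Fix $N\ge1$ and $\eta>0$. By monotone convergence, it suffices to prove $\mathbb P_P(\mathcal B)\le\alpha$ for

$$\mathcal B=\{\nu\le N,\ U<J_P(\widehat\pi)-V^\sharp(P)-3\eta\}.$$

**1. Round an optimal plan.** Take the plan from Proposition 1, and round each $x_t$ to a point $u_t$ of a finite net of $\mathcal U_t$. By continuity and bounded convergence, fine enough nets give $\mathbb EC(u,\xi)\le V^\sharp(P)+\eta$. By the tower property,

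$$\mathbb E[\psi(\xi_{t+1})\mid h_t,u_{1:t}]=q_t(\psi,z_t). \tag{A.4}$$

Because $u$ takes finitely many values, the law of $z_t$ given $(h_{t-1},u_{1:t-1})$ is almost surely absolutely continuous with respect to its law given $h_{t-1}$. It is therefore nonatomic.

**2. Sample a tree.** Give each node at depth $t-1$ exactly $n_t$ children, for $t=1,\dots,T+1$, with $n_1\ge2$. Label the children independently by draws of $(\xi_t,u_t)$, conditional on the labels $(h_{t-1},u_{1:t-1})$ of their ancestors. Leaves carry only $\xi_{T+1}$. Each fixed root-to-leaf path then has the law of $(u,\xi)$.

Given the tree, let $P'$ be the law of the observations along a uniformly chosen root-to-leaf path. By Step 1, the nodes at each depth $t\le T$ almost surely have distinct summaries, all lying in the support of $z_t$ under $P$. Under $P'$, the summary thus identifies the node. It follows that $P'$ satisfies (1), and that proposing the current node's label $u_t$ is a nonanticipative policy for $P'$.

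**3. Enforce the Hölder condition.** Fix $\zeta>0$ and any $n_1$. We choose the other branching numbers successively. Given $n_1,\dots,n_t$, take $r_t>0$ so that the depth-$t$ summaries are $r_t$-separated with probability at least $1-\zeta$.

At a node with summary $z$, the $P'$-conditional mean $q_t'(\psi,z)$ is the average of $\psi$ over its children. By (A.4), its conditional expectation is $q_t(\psi,z)$. Apply Hoeffding's inequality to a finite net of $\Psi_t$ at each of the $n_1\cdots n_t$ nodes. For large enough $n_{t+1}$, with probability at least $1-\zeta$, every node satisfies

$$\sup_{\psi\in\Psi_t}|q_t'(\psi,z)-q_t(\psi,z)|\le\tfrac12(L_z-L')r_t^\tau .$$

On both events, distinct nodes satisfy

$$|q_t'(\psi,z)-q_t'(\psi,z')|\le L'\|z-z'\|^\tau+(L_z-L')r_t^\tau\le L_z\|z-z'\|^\tau .$$

Hence $P'\in\mathcal M$ with probability at least $1-2T\zeta$.

**4. Run the procedure on the tree.** Choose $N$ leaves independently and uniformly, and give their observation paths to the procedure. The implied constants below depend only on $N$, $\eta$, and the cost bound.

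With probability $1-O(1/n_1)$, the leaves lie in distinct first-level subtrees. Conditional on any such choice of leaves, and averaging over the labels, the data have law exactly $P^{\otimes N}$. The event $\mathcal B$ therefore has probability $\mathbb P_P(\mathcal B)+O(1/n_1)$ in this experiment.

The $P'$-cost of the label policy is an average of $n_1$ independent bounded subtree averages, each with mean $\mathbb EC(u,\xi)$. By Chebyshev's inequality, except with probability $O(1/n_1)$,

$$V^\star(P')\le V^\sharp(P)+2\eta .$$

Next condition on the leaves, the data, and the procedure's seed, with distinct subtrees and $\nu\le N$. This fixes $\widehat\pi$. The $n_1-N$ unvisited subtrees remain independent with their original law, so the average cost of $\widehat\pi$ on each has mean $J_P(\widehat\pi)$. The visited subtrees have total weight $N/n_1$. Thus, except with probability $O(1/n_1)$,

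$$J_{P'}(\widehat\pi)\ge J_P(\widehat\pi)-\eta .$$

On $\mathcal B$, the last two displays give $J_{P'}(\widehat\pi)-V^\star(P')>U$. Conditional on a tree with $P'\in\mathcal M$, the data are independent draws from $P'$, so (4) bounds the probability of this error by $\alpha$. Consequently,

$$\mathbb P_P(\mathcal B)\le\alpha+2T\zeta+O(1/n_1).$$

Let $n_1\to\infty$ and then $\zeta\to0$. □

### A.3 Proof of Theorem 2

We first record a version of the histogram band of Fang et al., together with its expected radius.

**Lemma A.1.** *Let $\mathcal G$ be a finite family of functions of $\xi_{t+1}$, bounded in absolute value by $b$. Suppose their conditional means are $\tau$-Hölder with constant $L$ on a set $Z\supseteq\operatorname{supp}(z_t)$. Divide a cube of diameter $\varrho$ containing $Z$ into $m^d$ equal cells. From $n$ paths, let $n(z)$ be the count in the cell of $z$, and let $\widehat q(g,z)$ be the cell average of $g$, or zero in an empty cell. Put $\iota=\log(2|\mathcal G|m^d/\delta)$. With probability at least $1-\delta$,*

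$$|\widehat q(g,z)-q_t(g,z)|\le\beta(z):=L(\varrho/m)^\tau+2b\sqrt{\frac{\iota}{1+n(z)}}$$

*for all $g\in\mathcal G$ and $z\in Z$. For an independent copy of $z_t$,*

$$\mathbb E\beta(z_t)\le L(\varrho/m)^\tau+2b\sqrt{\iota m^d/n}.$$

*Proof.* Condition on the sampled stage-$t$ summaries. The first term bounds the bias within a cell. The second follows from Hoeffding's inequality and a union bound, and exceeds $b$ in an empty cell. A cell of probability $\theta>0$ satisfies $\mathbb E[1/(1+n(z))]\le1/(n\theta)$. Sum over cells and apply Jensen's inequality. □

Let $\Pi_0$ consist of the projected policies whose stage-$t$ proposals are $\mathcal E_t$-simple functions with values in a countable dense subset of $\mathcal U_t$. This family is countable. Under any $P$, its proposals approximate the decisions of any policy in probability. Continuity and bounded convergence give $\inf_{\Pi_0}J_P=V^\star(P)$.

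List the pairs $(\widehat\pi_k,\lambda_k)\in\Pi_0\times\Lambda_0$ so that each occurs infinitely often, and set $g_k=J_P(\widehat\pi_k)-L_{\lambda_k}(P)$. Then $g_k$ is at least the optimality gap of $\widehat\pi_k$. By (A.3), $\liminf_kg_k=\Delta(P)$.

To estimate $g_k$, use $n$ paths to estimate the finitely many conditional means in its penalty. Apply Lemma A.1 with $m=\lceil n^{1/(2\tau+d)}\rceil$ and $\delta=1/n$. On $n$ further paths, average the policy cost minus the penalized minimum, computed with the estimated means. Call the result $\widehat g_k$.

Replacing the means changes each minimum by at most $\sum_{t,j}\|\lambda_{tj}\|_\infty|\widehat q(\psi_{tj},z_t)-q_t(\psi_{tj},z_t)|$. Thus $\sup_{P\in\mathcal M}\mathbb E|\widehat g_k-g_k|$ has an explicit bound that tends to zero with $n$. By Markov's inequality, we can choose $n$ so that

$$\sup_{P\in\mathcal M}\mathbb P_P\{|\widehat g_k-g_k|>1/k\}\le\alpha2^{-k}.$$

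Report $U_k=\widehat g_k+1/k$. A union bound gives simultaneous validity, and Borel–Cantelli gives $U_k-g_k\to0$ almost surely. For a prescribed policy, take $\Pi_0=\{\pi\}$. □

## B The Uncertifiable Gap: Proofs

### B.1 Proof of Proposition 2

Let $\xi_t=z_t$ be independent and uniform on $[0,1]$. Let $i(w)$ be the index of the interval containing $w$ in a partition into $m$ equal parts. The decision consists of a probability vector $y_t\in\mathbb R^m$ and a release $0\le r_t\le s_t$. With $\varepsilon_1=0$, set

$$s_1=0,\qquad s_{t+1}=y_{t,i(\xi_{t+1})},\qquad c_t=-2\varepsilon_tr_t .$$

Under every policy, $s_{t+1}$ has conditional mean $1/m$. Hence $V_t(s)=-2\varepsilon_ts-\frac2m\sum_{j>t}\varepsilon_j$ on $[0,1]$. The constant $v_t=V_t(1/2)$ has uniform error $\varepsilon_t$.

Its responses do not depend on $w$, so every plan is mean-preserving. A plan with full foresight achieves $s_{t+1}=1$ at every stage. Therefore $V^\sharp=-2\sum_t\varepsilon_t$, while $V^\star=-\frac2m\sum_t\varepsilon_t$. □

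### B.2 Proof of Proposition 3

We have $V^\star=\min_x\mathbb E|x-\xi_2|=1/2$. The penalty generated by $v_2$ is a constant multiple of $\xi_2$, so $L_v=0$. Condition (5) reduces to $\mathbb E[\xi_2\mid\xi_1,x_1]=0$.

A mean-zero law without an atom at zero is a mixture of mean-zero laws on pairs $\{-a,b\}$ with $a,b>0$. Such a pair has masses $b/(a+b)$ and $a/(a+b)$. Its best order costs $a\wedge b$. Revealing the pair preserves the conditional mean and cannot increase the optimal cost. Hence $V^\sharp$ is the minimum of $\int(a\wedge b)\,d\mu$ over mixtures $\mu$ of pairs that average to the uniform law.

Put $d\kappa=\frac{4ab}{a+b}\,d\mu$. The averaging condition says exactly that $\kappa$ is a probability measure whose two marginals have distribution function $t^2$ on $[0,1]$. The cost becomes

$$\frac14\Big(1+\mathbb E_\kappa\frac{a\wedge b}{a\vee b}\Big).$$

Union bounds give $\kappa\{a\wedge b\le t\}\le2t^2$ and $\kappa\{a\vee b>t\}\le2(1-t^2)$. The $r$-quantile of $a\wedge b$ is thus at least $\sqrt{r/2}$, and that of $a\vee b$ is at most $\sqrt{(1+r)/2}$. By the rearrangement inequality,

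$$\mathbb E_\kappa\frac{a\wedge b}{a\vee b}\ge\int_0^1\sqrt{\frac r{1+r}}\,dr=\sqrt2-\log(1+\sqrt2).$$

Equality holds for $b^2=a^2+\frac12$ modulo one. This is the cyclic coupling familiar from repulsive optimal transport (Colombo et al., 2015). □

### B.3 Proof of Theorem 3

The lower bound uses the fact that independent signs cannot be approximated in $L^1$ by a small subspace. Results of this type are known (Malykhin, 2024), and we include a short proof.

**Lemma B.1.** *Let $w_1,\dots,w_n$ be independent uniform signs, and let $S\subset L^1$ be a subspace of dimension at most $K$, where $1\le K\le n/64$. Then $n^{-1}\sum_j\operatorname{dist}_{L^1}(w_j,S)\ge1/4$.*

*Proof.* For any $f_1,\dots,f_n\in S$, the random vector $(f_j)_j$ lies in a fixed subspace of $\mathbb R^n$ of dimension at most $K$. Let $\sigma_j=1$ when $f_j>0$ and $\sigma_j=-1$ otherwise. The sign patterns of such a subspace have VC dimension at most $K$, so Sauer's lemma leaves at most $(en/K)^K$ possible vectors $\sigma$. The subgaussian maximal inequality gives

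$$\mathbb E\,w^\top\sigma\le\sqrt{2nK\log(en/K)}\le n/2 .$$

Now sum the inequalities $|w_j-f_j|\ge(1-w_j\sigma_j)/2$. □

**The hard program.** Set $m=\lceil(64(k+1))^{1/p}\rceil$, $r=1/m$, and $n=m^p$. Let $g_1,\dots,g_n$ be the centers of the cubes of side $r$ that partition $[0,1]^p$. From $\xi_t$, extract a uniform index $j_t\in\{1,\dots,n\}$ and a uniform sign vector $w_t\in\{\pm1\}^n$. Restrict the decision to $x_t=g_{j_t}+y_t\mathbf e_1$ with $|y_t|\le r/4$. Define

$$\Phi(x,w)=\max_i\Big\{2g_i^\top x-\|g_i\|^2+\frac r2w_i\,\mathbf e_1^\top(x-g_i)\Big\}.$$

This function is convex and $3\sqrt p$-Lipschitz in $x$.

On the segment around $g_j$, the maximum is attained at $i=j$. Indeed, writing $d_i=\|x-g_i\|$, we have $d_j\le r/4$ and $d_i\ge3r/4$ for $i\ne j$. Term $j$ minus term $i$ is then at least $(d_i+d_j)(d_i-d_j-r/2)\ge0$. Take

$$c_t=\frac1{3\sqrt p}\Big[1_{\{t\ge2\}}\Phi(s_t,w_t)-1_{\{t<T\}}\big(2g_{j_t}^\top x_t-\|g_{j_t}\|^2\big)\Big].$$

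The constraints do not involve the state, so the program belongs to $\mathcal C_{T,p}$. Its total cost is

$$C=\frac r{6\sqrt p}\sum_{t<T}y_t\,w_{t+1,j_t}.$$

Every policy has expected cost zero, so $V^\star=0$.

**A mean-preserving plan.** Fix any admissible tests, and let $S_t=\operatorname{span}(\Psi_t\cup\{1\})$. By Hahn–Banach, there are functions $\chi_{tj}:[0,1]\to[-1,1]$ orthogonal to $S_t$ with

$$\mathbb E[\chi_{tj}(\xi_{t+1})w_{t+1,j}]=\operatorname{dist}_{L^1}(w_{t+1,j},S_t).$$

Given $\xi$, draw independent signs $\sigma_t$ with means $\chi_{t,j_t}(\xi_{t+1})$, and choose $y_t=-r\sigma_t/4$.

The signs $\sigma_{1:t-1}$ depend only on $h_t$ and independent randomness. Given $(h_t,\sigma_{1:t})$, the observation $\xi_{t+1}$ therefore has density $1+\sigma_t\chi_{t,j_t}$. Orthogonality gives (5). By Lemma B.1 with $K=k+1$, the plan costs at most $-(T-1)r^2/(96\sqrt p)$. Proposition 1 yields the lower bound.

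**The upper bound.** We use cuts placed as in Dudley's (1974) approximation of convex bodies. Fix $t<T$ and set $m=\lfloor(k/(p+1))^{1/p}\rfloor$. For each $x$, choose a subgradient $G(x,w)$ of $V_{t+1}(\cdot,w)$ that is measurable in $w$ and has norm at most one. Bars denote expectations over $w$.

Divide $[-1,2]^p$ into $m^p$ equal cubes. For each cube that meets $\{x+\bar G(x):x\in[0,1]^p\}$, select a corresponding point $x^i$. Define

$$\ell_i(x,w)=V_{t+1}(x^i,w)+G(x^i,w)^\top(x-x^i).$$

Let $\Psi_t$ consist of the coefficients of these cuts, of which there are at most $k$, and let $\Psi_T=\{0\}$. If $x+\bar G(x)$ lies in cube $i$, then

$$\bar V_{t+1}(x)-\bar\ell_i(x)\le\big(\bar G(x)-\bar G(x^i)\big)^\top(x-x^i)\le\tfrac14\big\|x+\bar G(x)-x^i-\bar G(x^i)\big\|^2\le\frac{9p}{4m^2}.$$

Under a mean-preserving plan, (5) applies to every cut. Hence

$$\mathbb EV_{t+1}(x_t,\xi_{t+1})\ge\mathbb E\max_i\bar\ell_i(x_t)\ge\mathbb E\bar V_{t+1}(x_t)-\frac{9p}{4m^2}.$$

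Every feasible decision also satisfies $V_t(s_t,\xi_t)\le c_t+\bar V_{t+1}(x_t)$. Take expectations and sum over $t$, using $V_{T+1}=0$. This gives $V^\star\le\mathbb EC+9p(T-1)/(4m^2)$, and Proposition 1 completes the proof. □

## C The Optimal Exponent: Proofs

Throughout this appendix, $\lesssim$ hides constants independent of $N$ and $P$.

### C.1 Proof of Theorem 4(a)

Polyhedral projection is Lipschitz in the proposal and the feasible right-hand side, so $C(u,\xi)$ is Lipschitz. Normalize it to $[0,1]$. Put $F_{T+1}=C$ and

$$F_t(u_{1:t-1},h_t)=\min_{u_t\in\mathcal U_t}\int F_{t+1}(u_{1:t},h_t,w)\,K_t(dw\mid\xi_t).$$

Then $V^\star=\mathbb EF_1(\xi_1)$. If $g$ is $\rho$-Hölder with constant $A$, optimal coupling and Jensen's inequality bound the difference of its integrals under two laws by $A\mathsf W_1^\rho$. By (6) and induction, $F_t$ is Hölder in all its arguments, with exponent $\rho_t=\tau^{T+1-t}$ and a known constant $\bar A_t$.

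Split the data into $T+1$ blocks of size $n=\lfloor N/(T+1)\rfloor$. Starting from $\underline F_{T+1}=C$, we construct $[0,1]$-valued functions $\underline F_t$ with the same Hölder bounds, using a fresh block at each stage.

**1. Separate the scales.** Condition on $\underline F_{t+1}$. Write $\rho=\rho_{t+1}$, $A=\bar A_{t+1}$, and $y=(u_{1:t},h_t)$. For $0\le\ell\le\ell_*=\lceil(\tau/d)\log_2n\rceil$, define

$$g_\ell(y,w)=\inf_{w'}\big\{\underline F_{t+1}(y,w')+A2^{\ell(1-\rho)}\|w-w'\|\big\}.$$

Then $0\le\underline F_{t+1}-g_\ell\le A2^{-\ell\rho}$. With $g_{-1}=0$, the increment $g_\ell-g_{\ell-1}$ has size $\lesssim2^{-\ell\rho}$ and Lipschitz constant $\lesssim2^{\ell(1-\rho)}$ in $w$. By (6), its conditional mean is $\tau$-Hölder with constant $\lesssim2^{\ell(1-\rho)}$ on the whole cube.

The increment is also uniformly Hölder in $y$. As $y$ varies, these functions of $w$ therefore have a supremum-norm $1/n$-net of size $n^{O(1)}$.

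**2. Calibrate each scale separately.** Apply Lemma A.1 to this net, with $\delta=1/n$ and $m=\lceil(4^\ell n)^{1/(2\tau+d)}\rceil$. Add $2/n$ to the radius to cover every $y$. The resulting estimate $\widehat q_\ell$ has a radius $\beta_\ell$ with

$$\mathbb E\beta_\ell(\xi_t)\lesssim\sqrt{\log n}\;2^{-\ell\rho}\big(2^{\ell d}n^{-\tau}\big)^{1/(2\tau+d)}+1/n .$$

The factor multiplying $\sqrt{\log n}$ is geometric in $\ell$. It equals $n^{-\tau/(2\tau+d)}$ at $\ell=0$ and is $\lesssim n^{-\rho\tau/d}$ at $\ell_*$. Since $\rho\tau\ge\tau^T$, the function $r_t=A2^{-\ell_*\rho}+2\sum_\ell\beta_\ell$ satisfies

$$\mathbb Er_t(\xi_t)\lesssim n^{-\gamma}(\log n)^{3/2}. \tag{C.1}$$

Set $\underline Q=\sum_\ell(\widehat q_\ell-\beta_\ell)$. When the bands hold, for all $y$ and $z$,

$$0\le\int\underline F_{t+1}(y,w)K_t(dw\mid z)-\underline Q(y,z)\le r_t(z). \tag{C.2}$$

**3. Restore regularity.** For $e=(u_{1:t-1},h_t)$, put $\widetilde F_t(e)=\inf_{u_t}\underline Q((u_{1:t},h_t),\xi_t)$. Define $\underline F_t(e)$ by clipping

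$$\sup_{e'}\big\{\widetilde F_t(e')-\bar A_t\|e-e'\|^{\rho_t}\big\}$$

to $[0,1]$. This function always has the required Hölder bound.

All bands hold with probability $1-O(\log n/n)$. On that event, backward induction, (C.2), and the Hölder bound for $F_t$ give $\widetilde F_t\le\underline F_t\le F_t$. Let $E_t(z)$ be the supremum of $F_t-\underline F_t$ over arguments whose last observation is $z$. Then $E_{T+1}=0$, and (C.2) gives

$$E_t(z)\le r_t(z)+\int E_{t+1}(w)K_t(dw\mid z).$$

Integrating over a fresh path yields

$$0\le V^\star-\int\underline F_1(\xi_1)\,dP\le\sum_t\int r_t(\xi_t)\,dP. \tag{C.3}$$

**4. Report.** Let $U$ be the average of the policy cost minus $\underline F_1(\xi_1)$ on the last block, plus $\sqrt{2\log n/n}$. By Hoeffding's inequality and (C.3), its failure probability is $O(\log n/n)$, which is below $\alpha$ for large $N$. Since $U$ is bounded, (C.1) and (C.3) give the stated expected error. □

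### C.2 Proof of Theorem 4(b)

The program chooses $x_1\in[0,1]$ and keeps it as the state. At the last stage it pays $x_1(2\xi_{T+1}^{(1)}-1)$, where the superscript denotes the first coordinate. Later decisions are fixed at zero. The policy $\pi_0$ chooses $x_1=0$.

**1. Construct the chain.** Take positive integers $m_1,\dots,m_T$, and put $m_{T+1}=1$. Divide the cube into $R=m_1^d$ equal cells. Let $\phi_j(z)$ be $2m_1$ times the distance from $z$ to the complement of cell $j$ in $\mathbb R^d$. Then $0\le\phi_j\le1$ and $\int\phi_j=1/((d+1)R)$. For $\theta\in[-1,1]^R$, define

$$e_1(z)=\sum_j\theta_j\phi_j(z),\qquad e_t(z)=\cos(\pi m_tz^{(1)})\quad(2\le t\le T+1).$$

Under $P_\theta$, let $\xi_1$ be uniform, and let the transition densities be

$$k_t(w\mid z)=1+\omega_te_t(z)e_{t+1}(w),\qquad0<\omega_t\le1/2 .$$

Each $e_t$ is bounded by one and is $\pi m_t$-Lipschitz, so $|e_t(z)-e_t(z')|\le\pi(m_t\|z-z'\|)^\tau$. For every 1-Lipschitz $\psi$, integration by parts gives $|\int\psi e_{t+1}|\le1/(\pi m_{t+1})$. By Kantorovich duality, (6) holds whenever

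$$\omega_tm_t^\tau\le L_zm_{t+1},\qquad t\le T. \tag{C.4}$$

We have $\mathbb E[e_{t+1}(\xi_{t+1})\mid\xi_t]=\omega_te_t(\xi_t)/2$ and $\int_0^1(2w-1)\cos(\pi w)\,dw=-4/\pi^2$. The expected cost given $\xi_1$ is therefore $-\kappa x_1e_1(\xi_1)$, where $\kappa=4\pi^{-2}2^{1-T}\prod_t\omega_t$. Hence

$$J_{P_\theta}(\pi_0)-V^\star(P_\theta)=\frac{\kappa}{(d+1)R}\sum_j(\theta_j)_+ . \tag{C.5}$$

**2. Match moments.** We use the following lemma of Juditsky and Nemirovski (2002), as stated in Section 6.2.3 of Blanchard et al. (2018). For every integer $D\ge1$, there are laws $\mu_0$ on $[-1,0]$ and $\mu_1$ on $[-1,0]\cup\{1/(4D^2)\}$ with equal moments through order $D$, such that $\mu_1$ gives mass at least $1/2$ to the positive point.

Take $D=\lceil\log N\rceil$, and draw the $\theta_j$ independently from either $\mu_0$ or $\mu_1$. Suppose that

$$N\omega_1^2\le R\le2^dN,\qquad R\to\infty. \tag{C.6}$$

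Condition on the $N$ first observations, whose law does not depend on $\theta$. The data from different cells are then independent under both mixtures. Relative to $\theta=0$, a cell containing $n_j$ paths has likelihood ratio $\prod_i(1+\theta_jX_i)$, where $X_i=\omega_1\phi_j(\xi_1^i)e_2(\xi_2^i)$.

Under $\theta=0$, the $X_i$ are independent, centered, and bounded by $\omega_1$. Their products over distinct index sets are orthogonal. The difference of the two mixed likelihood ratios thus has squared $L^2$ norm at most

$$4\sum_{i>D}\binom{n_j}i\omega_1^{2i}.$$

Use $\mathbb E\binom{n_j}i\le(N/R)^i/i!$, apply Jensen's inequality, and sum over cells. By (C.6), the total variation distance between the mixtures is at most

$$R\Big(\sum_{i>D}\frac1{i!}\Big)^{1/2}\le\frac R{\sqrt{D!}}\longrightarrow0 .$$

Under $\mu_1$, with probability tending to one, at least $R/3$ coordinates are positive. The gap (C.5) is then at least $g_N=\kappa/(12(d+1)D^2)$. Validity forces $U\ge g_N$ with probability at least $1-\alpha-o(1)$ under this mixture, and hence under the $\mu_0$ mixture. For large $N$, some $\theta\in[-1,0]^R$ therefore satisfies $\mathbb P_{P_\theta}\{U\ge g_N\}\ge1/2$. By (C.5), $\pi_0$ is optimal for this law.

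**3. Choose the scales.** Let $c_0=\min\{L_z,1/2\}$. Each of the following choices satisfies (C.4) and (C.6).

First, take $m_1=\lceil N^{1/(2\tau+d)}\rceil$ and $\omega_1=c_0m_1^{-\tau}$, with $m_t=1$ and $\omega_t=c_0$ for $t\ge2$. This gives $\kappa\gtrsim N^{-\tau/(2\tau+d)}$.

Second, take $m_1=\lceil N^{1/d}\rceil$, with $m_{t+1}=\lceil m_t^\tau\rceil$ and $\omega_t=c_0$ for $t<T$, and $\omega_T=c_0m_T^{-\tau}$. Then $m_T\lesssim N^{\tau^{T-1}/d}$, so $\kappa\gtrsim N^{-\tau^T/d}$.

The better choice gives $g_N\gtrsim N^{-\gamma}(\log N)^{-2}$. All transition densities used lie in $[1/2,3/2]$, which also proves the final assertion. □
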